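# Sharp Bounds on the Time Asymmetry of the Marginal Expected Shortfall

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much larger the marginal expected shortfall $\theta_{h,p}=\mathbb E(X_h\mid Y_0>U_Y(1/p))$ of a strictly stationary time series can be after a shock ($h>0$) than before it ($h<0$). We measure the difference by the Cesàro means of $\sum_{h\ge1}(\theta_{h,p}-\theta_{-h,p})/h$ and compute their exact supremum, over all horizons and all series with given continuous margins, in two settings. In the first, $p$ is fixed and $X_0$ has a moment of order larger than one. In the second, $X_0$ is of Pareto-type with index $\gamma<1$, the ratio of its lower tail to its upper tail converges, and the normalized risk measure has a limit $c_h$ at each lag as $p\to0$. For nonnegative $X_0$ we also determine all possible sequences $(c_h)$. Those vanishing for $h\le0$ satisfy the sharp inequality $\sum_{h\ge1}c_h/h\le\pi/\sin(\pi\gamma)$. No mixing condition is needed.

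**Keywords:** time series, extreme value theory, marginal expected shortfall, time irreversibility, realization problem, Hilbert transform.

## 1 Introduction

This paper asks how one-sided in time the effect of an extreme event can be. Let $((X_t,Y_t))_{t\in\mathbb Z}$ be strictly stationary with $\mathbb E|X_0|<\infty$. Denote its marginal distribution functions by $F_X,F_Y$, and put $\bar F_\bullet=1-F_\bullet$ and $U_\bullet(r)=\inf\{z:F_\bullet(z)\ge1-1/r\}$. The marginal expected shortfall (MES) at lag $h$ is

$$\theta_{h,p}=\mathbb E\big(X_h\mid Y_0>U_Y(1/p)\big),\qquad p\in(0,1),\ h\in\mathbb Z. \tag{1}$$

Goegebeur et al. (2025) estimate (1), one positive lag at a time, for Pareto-type margins and extreme $p$. They apply it to an upstream river flow $Y$ and a downstream flow $X$. There one expects $\theta_{h,p}$ to be large for $h>0$ and small for $h<0$, and it may seem that the two sides can be modelled separately: a flood could come with no earlier sign downstream, and then have an effect that fades as slowly as we please. We show that stationarity alone forbids this.

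For a sequence $c=(c_h)_{h\in\mathbb Z}$, define

$$\Delta_N(c)=\sum_{h=1}^N\Big(\frac1h-\frac1N\Big)(c_h-c_{-h}),\qquad N\ge1. \tag{2}$$

These are the Cesàro means of $\sum_{h\ge1}(c_h-c_{-h})/h$, so a bound valid for all $N$ also holds for this series whenever it converges. Bounding each lag separately gives only $\Delta_N(\theta_{\cdot,p})=O(\log N)$. We find the best bound that is independent of $N$, both at a fixed level $p$ and in the limit $p\to0$. The weights $1/h$ are not an arbitrary choice: up to a constant factor, they decide which decreasing responses can follow an unannounced shock (Theorem 2.3).

The MES is due to Acharya et al. (2017). Its extreme value analysis was developed by Cai et al. (2015) for independent data and by Davison et al. (2023) for time series. Lagged versions are studied by Goegebeur et al. (2025) and Liu et al. (2025), whose theorems concern a fixed lag. Compatibility questions have been investigated for tail dependence coefficients (Embrechts et al., 2016; Fiebig et al., 2017) and for tail measures (Dombry et al., 2018). Ohga et al. (2023) bound the asymmetry of cross-correlations of Markov jump processes in terms of their transition rates, and Bhandari (2026) treats inference on such asymmetries. We know of no earlier work on the restrictions that stationarity places on the function $h\mapsto\theta_{h,p}$.

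On the analytic side, the existence of some bound at fixed $p$ follows from the boundedness of the ergodic Hilbert transform (Cotlar, 1955; Calderón, 1968). The closest sharp result is that of Bañuelos and Kwaśnicki (2019), who proved that the discrete Hilbert transform has the $L^q$ norm found by Pichorides (1972) for the continuous one; see Wu (2026) for a recent extension. That norm does not answer our question. The relevant exponent is $q=1/\gamma$, at which $X_0$ may have no moment. Even after this obstacle is removed, the norm ignores signs and in general gives too large a constant (Section 4).

We proceed as follows. Section 2 treats nonnegative series as $p\to0$. It characterizes the limiting MES as a function of the lag, bounds its asymmetry, and examines shocks without precursor. Section 3 turns to real-valued series and to fixed levels. Section 4 gives numerical values and a consequence for the empirical MES. Section 5 contains the proofs.

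## 2 Nonnegative time series

The only condition we need concerns the margins.

**Assumption $(\mathcal M)$** *The functions $F_X$ and $F_Y$ are continuous, $U_X$ is regularly varying with index $\gamma\in(0,1)$, and $\mathbb P(X_0<-x)/\mathbb P(X_0>x)\to b^{1/\gamma}$ as $x\to\infty$, for some $b\in[0,\infty)$.*

In this section $X_0\ge0$, so $b=0$. We say that a strictly stationary series has *profile* $c=(c_h)_{h\in\mathbb Z}$ if

$$c_h=\lim_{p\searrow0}\frac{(1-\gamma)\,\theta_{h,p}}{U_X(1/p)}\qquad\text{for all }h\in\mathbb Z. \tag{3}$$

By Karamata's theorem, $c_h$ is the limiting ratio of the MES to the expected shortfall of $X_0$. The limit exists whenever $(X_h,Y_0)$ has an upper tail copula (Goegebeur et al., 2025, Lemma 2.1).

### 2.1 Attainable profiles

For finitely supported probability vectors $u,v$ on $\mathbb Z$, put

$$c_h^{u,v}=\sum_{t\in\mathbb Z}u_{t+h}^{\gamma}\,v_t^{1-\gamma},$$

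and let $\mathcal C_\gamma$ be the set of pointwise limits of such sequences. For a finitely supported real sequence $a$, put

$$\Lambda_\gamma(a)=\sup_{u,v}\sum_h a_hc_h^{u,v}=\sup_{f\ge0,\ \|f\|_{1/\gamma}=1}\Big\|\Big(\sum_h a_hf_{\cdot+h}\Big)^+\Big\|_{1/\gamma}.$$

The second equality is the converse of Hölder's inequality.

**Theorem 2.1** *Let $F_X,F_Y$ satisfy Assumption $(\mathcal M)$ with $F_X(0)=0$. For a real sequence $c$, the following are equivalent.*

*(a) $c$ is the profile of a strictly stationary series with margins $F_X,F_Y$.*

*(b) $\sum_ha_hc_h\le\Lambda_\gamma(a)$ for every finitely supported $a$.*

*(c) $c\in\mathcal C_\gamma$.*

*(d) $c$ is the profile of a strictly stationary, geometrically $\beta$-mixing series with margins $F_X,F_Y$, all of whose finite-dimensional upper tail copulas exist.*

Thus the possible profiles depend on the margins only through $\gamma$, and geometric mixing excludes none of them. Exchanging $u$ with $v$ and reflecting both shows that $\mathcal C_\gamma=\mathcal C_{1-\gamma}$. The equivalence of (b) and (c) is a positive version of the duality of Figà-Talamanca (1965) for convolution operators.

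### 2.2 Time asymmetry at extreme levels

Write $\gamma_*=\min(\gamma,1-\gamma)$ and

$$\kappa_\gamma=\frac{\pi}{\sin\pi\gamma}\Big(1+(\cos\pi\gamma_*)^{1/\gamma_*}\Big)^{\gamma_*}.$$

**Theorem 2.2** *Let a strictly stationary series with $X_0\ge0$ satisfy Assumption $(\mathcal M)$ and have profile $c$. Then*

$$|\Delta_N(c)|\le\kappa_\gamma\qquad\text{for all }N\ge1.$$

*For any such margins, $\kappa_\gamma$ is the supremum of $\Delta_N(c)$ over all $N$ and all series that have a profile and are $m$-dependent for some $m$.*

Since $\mathcal C_\gamma$ is shift invariant, the inequality also holds for $(c_{h_0+h})_{h\in\mathbb Z}$. Taking $h_0>N$ gives a restriction that involves positive lags only.

### 2.3 Shocks without precursor

We say that a profile has *no precursor* if $c_h=0$ for all $h\le0$. This is the case when $Y_0$ is asymptotically independent of $X_h$ for every $h\le0$. A general profile need not decay, since $c\equiv1$ belongs to $\mathcal C_\gamma$. The next theorem shows that the absence of a precursor forces decay. Let $H_n=\sum_{h=1}^n1/h$.

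**Theorem 2.3** *Let $F_X,F_Y$ satisfy Assumption $(\mathcal M)$ with $F_X(0)=0$.*

*(i) Every profile with no precursor satisfies*

$$\sum_{h=1}^\infty\frac{c_h}{h}\le\frac{\pi}{\sin\pi\gamma},$$

*and the constant is best possible.*

*(ii) The largest value of $\min_{1\le h\le n}c_h$ among these profiles is at most $\pi/(H_n\sin\pi\gamma)$, and is asymptotically equivalent to this bound as $n\to\infty$.*

*(iii) Conversely, if $c_h=0$ for $h\le0$, $c_1\ge c_2\ge\dots\ge0$ and $\sum_{h\ge1}c_h/h\le\log2$, then $c$ is a profile.*

For instance, some positive multiple of $(\log(1+h))^{-s}$, $h\ge1$, can follow a shock without precursor if and only if $s>1$. At $\gamma=1/2$, part (i) is a counterpart of Hardy's inequality for the coefficients of $H^1$ functions.

## 3 Real-valued time series

A heavy lower tail allows more asymmetry, because $X$ can be very negative before the shock. Define

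$$\kappa_{\gamma,b}=\begin{cases}\dfrac{\pi}{\sin\pi\gamma}\Big[(1+b\cos\pi\gamma)^{1/\gamma}+(b+\cos\pi\gamma)^{1/\gamma}\Big]^{\gamma},&\gamma\le1/2,\\[3mm] \kappa_\gamma\,(1+b^{1/\gamma})^\gamma,&\gamma\ge1/2.\end{cases}$$

**Theorem 3.1** *Let a strictly stationary series satisfy Assumption $(\mathcal M)$ and have profile $c$. Then $|\Delta_N(c)|\le\kappa_{\gamma,b}$ for all $N\ge1$. For any such margins, $\kappa_{\gamma,b}$ is the supremum of $\Delta_N(c)$ over all $N$ and all series that have a profile and are $m$-dependent for some $m$.*

We now fix $p$ and drop all tail conditions. Put

$$Q_p(s)=\operatorname{arsinh}\big(\sin(\pi p)\cot(\pi s)\big),\qquad 0<s<1.$$

**Theorem 3.2** *Let a strictly stationary series have $F_Y$ continuous and $\mathbb E|X_0|^\nu<\infty$ for some $\nu>1$. Then, for all $p\in(0,1)$ and $N\ge1$,*

$$|\Delta_N(\theta_{\cdot,p})|\le\mathcal B_p:=\frac1p\int_0^1U_X(1/s)\,Q_p(s)\,ds. \tag{4}$$

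*For any such margins and any $p$, $\mathcal B_p$ is the supremum of the left-hand side over all $N$ and all geometrically $\beta$-mixing series.*

**Corollary 3.1** *Under Assumption $(\mathcal M)$, as $p\searrow0$,*

$$\frac{(1-\gamma)\mathcal B_p}{U_X(1/p)}\longrightarrow\bar\kappa_{\gamma,b}:=(1+b)\,\frac{\Gamma(\gamma/2)\,\Gamma((1-\gamma)/2)}{2\sqrt\pi}.$$

Theorem 3.1 is therefore not the limit of Theorem 3.2. For example, $\kappa_{1/2,0}=\pi$, whereas $\bar\kappa_{1/2,0}\approx3.71$. The worst series at level $p$ depends on $p$, while a profile describes one series at all small levels.

Sharpness always refers to the supremum over $N$; we do not determine the best constant for a fixed horizon. Nor do we claim that our extremal series satisfy the anti-clustering and second-order conditions used for inference by Goegebeur et al. (2025).

## 4 Numerical illustration

The table lists the constants for the two simulation models of Goegebeur et al. (2025) and for the tail index they estimate from the river flows. The last column is $\pi\cot(\pi\gamma_*/2)(1+b^{1/\gamma})^\gamma$. It is the bound that Lemma 5.1 below gives when combined with the norm of the discrete Hilbert transform.

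| | $\gamma$ | $b$ | No precursor | $\kappa_{\gamma,b}$ | $\bar\kappa_{\gamma,b}$ | Norm bound |
|---|---|---|---|---|---|---|
| Model 1 | 0.20 | 0 | 5.34 | 5.67 | 5.95 | 9.67 |
| Model 2 | 0.25 | 1 | not applicable | 9.02 | 10.08 | 9.02 |
| River flows | 0.40 | 0 | 3.30 | 3.37 | 3.87 | 4.32 |

The restrictions concern moderate and long horizons. For $\gamma=0.4$, Theorem 2.3(ii) improves on the trivial bound $c_h\le1$ from $n=15$ on. It shows that, without a precursor, the limiting MES cannot exceed 64% of the expected shortfall at each of the first 100 lags.

Inequality (4) also holds for data. Its proof uses the continuity of $F_Y$ only to ensure that the conditioning event has probability $p$. It thus applies to a sample without ties in $Y$, continued periodically and started at a uniformly chosen time. For $1\le k<n$, let $\bar\theta_{h,k/n}=k^{-1}\sum_{i=1}^nX_{i+h}\mathbb 1_{\{Y_i>Y_{(n-k)}\}}$, with indices modulo $n$ and order statistics in increasing order. Then

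$$|\Delta_N(\bar\theta_{\cdot,k/n})|\le\frac nk\sum_{i=1}^nX_{(n-i+1)}\int_{(i-1)/n}^{i/n}Q_{k/n}(s)\,ds.$$

## 5 Proofs

### 5.1 Auxiliary results

Under Assumption $(\mathcal M)$, the variables

$$A_t=1/\bar F_X(X_t),\qquad A_t'=1/F_X(X_t),\qquad B_t=1/\bar F_Y(Y_t)$$

are standard Pareto. Put $e_h(r)=(1-\gamma)r^{1-\gamma}\,\mathbb E[A_h^\gamma\mathbb 1_{\{B_0>r\}}]$, and define $e'_h(r)$ in the same way from $A'_h$. For $T>1$, let

$$(\bar u_t,\bar u'_t,\bar v_t)=\frac{(A_t\wedge T,\ A'_t\wedge T,\ B_t\wedge T)}{1+\log T}.$$

This sequence is stationary and bounded, and each coordinate has mean one. The first lemma replaces the indicator in (1) by a power, by averaging over levels.

**Lemma 5.1** *Under Assumption $(\mathcal M)$, as $r\to\infty$,*

$$(1-\gamma)\,\theta_{h,1/r}/U_X(r)=e_h(r)-b\,e'_h(r)+o(1). \tag{5}$$

*If the series has profile $c$, then*

$$c_h=\lim_{T\to\infty}\mathbb E\big[\big(\bar u_h^{\gamma}-b\,(\bar u_h')^{\gamma}\big)\,\bar v_0^{1-\gamma}\big]. \tag{6}$$

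**Proof.** We have $X_h^-=V(A'_h)$ almost surely, where $V=U_{X^-}$ is nonnegative and nondecreasing, and $V/U_X\to b$. Splitting according to whether $A'_h\le r$, we get

$$r\,\mathbb E\Big[\Big|\frac{V(A'_h)}{U_X(r)}-b\Big(\frac{A'_h}r\Big)^\gamma\Big|\mathbb 1_{\{B_0>r\}}\Big]\le\sup_{1/r<x\le1}\Big|\frac{V(rx)}{U_X(r)}-bx^\gamma\Big|+\int_1^\infty\Big|\frac{V(rx)}{U_X(r)}-bx^\gamma\Big|\frac{dx}{x^2}.$$

The supremum tends to zero because the functions are nonnegative and monotone, and their limit is continuous and vanishes at zero. The integral tends to zero by Potter's bounds (de Haan and Ferreira, 2006, Proposition B.1.9) and $\gamma<1$. The same argument applies to $X_h^+=U_{X^+}(A_h)$, with $1$ in place of $b$. This gives (5).

By Fubini's theorem,

$$\int_1^Te_h(r)\frac{dr}r=\mathbb E\big[A_h^\gamma\big((B_0\wedge T)^{1-\gamma}-1\big)\big].$$

Now $\mathbb EA_h^\gamma=1/(1-\gamma)$ and $T^{1-\gamma}\,\mathbb E(A_h^\gamma-T^\gamma)^+=\gamma/(1-\gamma)$. Hence the right-hand side equals $\mathbb E[(A_h\wedge T)^\gamma(B_0\wedge T)^{1-\gamma}]+O(1)$. The same holds for $e_h'$. Dividing by $1+\log T$ and using (5), we obtain (6). $\square$

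We shall also use the identities

$$e_h(r)=(1-\gamma)\int_0^\infty r\,\mathbb P\big(z^{-1/\gamma}A_h>r,\ B_0>r\big)\,dz,\qquad (1-\gamma)\int_0^\infty\min(z^{-1/\gamma}x,y)\,dz=x^\gamma y^{1-\gamma}. \tag{7}$$

The first integrand is at most $\min(z^{-1/\gamma},1)$, so dominated convergence applies to it.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\tilde\psi$ denote the conjugate function of $\psi$, given by the Fourier multiplier $-i\operatorname{sgn}j$. For $M$-periodic sequences $f,g$, put $f^\#(x)=f_{\lfloor Mx\rfloor}$ and

$$D_M(f,g)=\frac1M\sum_{t=0}^{M-1}\sum_{h=1}^{M-1}\frac\pi M\cot\Big(\frac{\pi h}M\Big)f_{t+h}\,g_t.$$

The idea of the next lemma is due to Bañuelos and Kwaśnicki (2019, Lemma 1.3): recover the discrete Hilbert transform from a smoothed one by convolution with a probability. We apply it to step functions instead of conditioned Brownian motion.

**Lemma 5.2** *There is a probability $(K_l)_{l\in\mathbb Z}$ such that, for all $M$, $f$ and $g$,*

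$$D_M(f,g)=\sum_lK_l\;\pi\int_{\mathbb T}f^\#(x+l/M)\,\widetilde{g^\#}(x)\,dx.$$

**Proof.** By linearity, take $g_t=e^{i\omega t}$ with $\omega=2\pi j/M$ and $0\le j<M$. Both sides vanish if $\omega=0$, so let $\omega>0$. From $\sum_{h=1}^{M-1}\cot(\pi h/M)\sin(\omega h)=M-2j$ we get

$$D_M(f,g)=-i(\pi-\omega)\,\frac1M\sum_{t=0}^{M-1}f_tg_t.$$

Since $\pi\tilde\psi(x)=\mathrm{p.v.}\int_{\mathbb R}\psi(x-y)\,dy/y$, the mean of $\pi\widetilde{g^\#}$ over $[t/M,(t+1)/M)$ is

$$\sum_{n\ge1}(g_{t-n}-g_{t+n})\int_{-1}^1\frac{1-|y|}{n+y}\,dy=-2ig_t\int_0^12(1-y)\sum_{n\ge1}\frac{n\sin n\omega}{n^2-y^2}\,dy.$$

For $0<y<1$ and $0<\omega<2\pi$, we have the classical Fourier expansions

$$\sum_{n\ge1}\frac{n\sin n\omega}{n^2-y^2}=\frac{\pi\sin y(\pi-\omega)}{2\sin\pi y},\qquad\cos y(\pi-\omega)=\cos\pi y+\frac{2y\sin\pi y}\pi\sum_{n\ge1}\frac{1-\cos n\omega}{n^2-y^2}.$$

By the first, the mean equals $-i(\pi-\omega)\,d(\omega)\,g_t$, where

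$$d(\omega)=\int_0^1\frac{2\pi(1-y)}{\sin\pi y}\int_0^y\cos s(\pi-\omega)\,ds\,dy.$$

By the second, $d(\omega)=1+\sum_{n\ge1}d_n(1-\cos n\omega)$, with $d_n>0$ and $\lambda:=\sum_nd_n<\infty$. Thus $d=1+\lambda-\lambda\chi$, where $\chi$ is the characteristic function of a symmetric law on $\mathbb Z$. Consequently

$$\frac1{d(\omega)}=\sum_{k\ge0}\frac{\lambda^k\chi(\omega)^k}{(1+\lambda)^{k+1}}=\sum_lK_le^{-il\omega}$$

for some probability $K$. Shifting $f$ by $l$ multiplies $\sum_tf_tg_t$ by $e^{-il\omega}$, and the lemma follows. $\square$

We apply this lemma to a stationary sequence $(\xi_t,\eta_t)$, with $\xi_0$ integrable and $\eta_0$ bounded, as follows. Fix $N$ and let $M=mN$. Form $(f,g)$ by concatenating $m$ independent copies of $(\xi_t,\eta_t)_{0\le t<N}$ and extending periodically. The cotangents sum to zero and different blocks are independent, so

$$\mathbb ED_M(f,g)=\sum_{h=1}^{N-1}\Big(1-\frac hN\Big)\frac\pi M\cot\Big(\frac{\pi h}M\Big)\mathbb E[(\xi_h-\xi_{-h})\eta_0]\ \underset{m\to\infty}{\longrightarrow}\ \Delta_N\big((\mathbb E\xi_h\eta_0)_h\big). \tag{8}$$

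The last lemma refines the inequality of Pichorides (1972) by separating the positive and negative parts. The proof follows his method of superharmonic majorants, in the form with two contact rays used by Hollenbeck et al. (2003). Related inequalities for nonnegative martingales are treated in Osękowski (2012), and we claim no priority for the case $a_2=0$.

**Lemma 5.3** *Let $q\ge2$, and let $\phi$ be a bounded real function on $\mathbb T$ with $\|\phi^+\|_q\le a_1$ and $\|\phi^-\|_q\le a_2$. Then*

$$\|\tilde\phi\|_q^q\le\frac{(a_1+a_2\cos(\pi/q))^q+(a_2+a_1\cos(\pi/q))^q}{\sin^q(\pi/q)}.$$

**Proof.** For $q=2$ this follows from Parseval's identity, so let $q>2$. By continuity and homogeneity we may assume $a_i=\sin\vartheta_i$, with $\vartheta_i>0$ and $\vartheta_1+\vartheta_2=\pi/q$. The right-hand side is then $\cos^q\vartheta_1+\cos^q\vartheta_2$.

Write $x=\rho\sin\vartheta$ and $|y|=\rho\cos\vartheta$, with $|\vartheta|\le\pi/2$, and set

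$$\Phi(x,y)=|y|^q-\alpha_1(x^+)^q-\alpha_2(x^-)^q=\rho^q\varphi(\vartheta).$$

Choose $\alpha_1,\alpha_2$ so that

$$\varphi(\vartheta_1)=-\varphi(-\vartheta_2),\qquad\varphi'(\vartheta_1)=-\varphi'(-\vartheta_2). \tag{9}$$

This linear system has a unique solution, since its rows are proportional to $(a_1^q,\,a_2^q)$ and $(a_1^{q-1}\cos\vartheta_1,\,-a_2^{q-1}\cos\vartheta_2)$.

Let $\sigma$ be the solution of $\sigma''+q^2\sigma=0$ tangent to $\varphi$ at $-\vartheta_2$. Since $\sigma(\vartheta+\pi/q)=-\sigma(\vartheta)$, it is also tangent at $\vartheta_1$, by (9). Thus $w=\sigma-\varphi$ and $w'$ vanish at both ends of $I=[-\vartheta_2,\vartheta_1]$. Moreover,

$$k:=w''+q^2w=q(q-1)\big[\alpha_1((\sin\vartheta)^+)^{q-2}+\alpha_2((\sin\vartheta)^-)^{q-2}-\cos^{q-2}\vartheta\big].$$

We have $k(0)<0$. In each of $(-\pi/2,0)$ and $(0,\pi/2)$, the function $k$ has at most one zero, and it changes sign there.

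Integration by parts gives $\int_Ik(\vartheta)\sin q(\vartheta-\tau)\,d\vartheta=0$ for every $\tau$. Suppose that $k$ had at most one zero inside $I$. Taking for $\tau$ that zero, or an endpoint if there is none, would give a nonzero integrand of constant sign, which is impossible. Hence $k$ has two zeros $\tau_2<0<\tau_1$ inside $I$, and $\alpha_1,\alpha_2>0$. It is negative between these zeros and positive outside $[\tau_2,\tau_1]$.

On $[-\vartheta_2,\tau_2]$ we get

$$w(\vartheta)=\frac1q\int_{-\vartheta_2}^\vartheta k(s)\sin q(\vartheta-s)\,ds\ge0,$$

and similarly $w\ge0$ on $[\tau_1,\vartheta_1]$. The interval $[\tau_2,\tau_1]$ has length less than $\pi/q$, and $w''+q^2w\le0$ on it. The maximum principle gives $w\ge0$ there too.

Define $G=\rho^q\sigma(\vartheta)$ for $\vartheta\in I$, and $G=\Phi$ otherwise. Then $G\ge\Phi$, and $G$ is $C^1$ on the plane. It is harmonic inside the two sectors $\{\vartheta\in I\}$, and its Laplacian is $-\rho^{q-2}k\le0$ outside them. So $G$ is superharmonic, and $G(x,0)\le0$. Composing $G$ with the analytic function on the disc whose boundary values are $\phi+i\tilde\phi$, we find

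$$\int_{\mathbb T}\Phi(\phi,\tilde\phi)\le\int_{\mathbb T}G(\phi,\tilde\phi)\le G\Big(\int_{\mathbb T}\phi,\ 0\Big)\le0.$$

Hence $\|\tilde\phi\|_q^q\le\alpha_1a_1^q+\alpha_2a_2^q$, which equals $\cos^q\vartheta_1+\cos^q\vartheta_2$ by (9). $\square$

### 5.2 Proof of Theorem 2.1

The implication (d) $\Rightarrow$ (a) is trivial.

**(a) $\Rightarrow$ (b).** By homogeneity, for every $L\ge1$,

$$\sum_{s,t=1}^La_{s-t}\,\bar u_s^\gamma\,\bar v_t^{1-\gamma}\le\Lambda_\gamma(a)\Big(\sum_{t=1}^L\bar u_t\Big)^\gamma\Big(\sum_{t=1}^L\bar v_t\Big)^{1-\gamma}.$$

By Hölder's inequality, the expectation of the right-hand side is at most $L\Lambda_\gamma(a)$. Dividing by $L$ and letting $L\to\infty$ gives $\sum_ha_h\mathbb E[\bar u_h^\gamma\bar v_0^{1-\gamma}]\le\Lambda_\gamma(a)$. Now apply (6).

**(b) $\Rightarrow$ (c).** Given two pairs $(u,v)$ and $(u',v')$, translate the second by $L$ and mix them with weights $\lambda$ and $1-\lambda$. As $L\to\infty$, the resulting sequences converge to $\lambda c^{u,v}+(1-\lambda)c^{u',v'}$. So $\mathcal C_\gamma$ is a closed convex subset of $\mathbb R^{\mathbb Z}$. Translating $u$ alone shows that it contains $0$. The continuous linear functionals on $\mathbb R^{\mathbb Z}$ are the finitely supported ones, and the Hahn–Banach theorem gives (c).

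**(c) $\Rightarrow$ (d).** We use moving maxima in the spirit of Smith and Weissman (1996), but let the shape of a cluster depend on its height.

Choose pairs with $c^{u^j,v^j}\to c$. For finitely supported sequences $x,y\ge0$, set

$$w_s^j=\max_i\big(x_iu^j_{i-s}\vee y_iv^j_{i-s}\big),\qquad\ell_j(x,y)=\sum_sw_s^j.$$

The functions $\ell_j$ are 1-Lipschitz for the $\ell^1$ norm and vanish at zero. Passing to a subsequence, we may assume that they converge pointwise to some $\ell$. By translating the pairs, inserting point masses at the start and repeating terms, we may also assume that $u^j,v^j$ are supported in $\{0,\dots,j-1\}$.

Take independent variables $P_s,V_s,\varepsilon_s$, $s\in\mathbb Z$, with $P_s$ standard Pareto and the others uniform on $(0,1)$. Put $J_s=\lceil V_s\log P_s\rceil$ and

$$X^\circ_t=\varepsilon_t\vee\max_{s\le t}P_su^{J_s}_{t-s},\qquad Y^\circ_t=\varepsilon_t\vee\max_{s\le t}P_sv^{J_s}_{t-s}.$$

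Since $\mathbb P(J_0>l)\le e^{-l}$, each maximum has almost surely finitely many nonzero terms. The series is stationary with continuous margins. Outside an event of probability at most $\sum_{l\ge n}e^{-l}$, its values at times $t\ge n$ are unchanged when the terms $s\le0$ are deleted. Its $\beta$-mixing coefficients are therefore $O(e^{-n})$. Let $(X_t,Y_t)$ be its increasing quantile transform to the margins $F_X,F_Y$.

Fix $x,y$. Choose $C\ge1$ such that, for all $j$, $\sum_sw_s^j\le C$ and at most $Cj$ of the $w^j_s$ are nonzero. The function $n_j(z)=\#\{s:zw_s^j>1\}$ vanishes for $z\le1/C$ and satisfies

$$n_j(z)\le C\min(z,j)\le C\sqrt{zj},\qquad\int_0^\infty n_j(z)\,\frac{dz}{z^2}=\ell_j(x,y).$$

For $r>C$,

$$r\sum_s\mathbb P(P_sw_s^{J_s}>r)=\int_{1/C}^\infty\mathbb E\,n_{\lceil V_0\log(rz)\rceil}(z)\,\frac{dz}{z^2}.$$

The total variation distance between $V_0\log(rz)$ and $V_0\log r$ is at most $|\log z|/\log r$. Replacing $\log(rz)$ by $\log r$ therefore changes the integral by at most

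$$\frac C{\log r}\int_{1/C}^\infty z^{-3/2}\,|\log z|\,(1+\log r+|\log z|)^{1/2}\,dz=o(1).$$

After the replacement the integral is $\mathbb E\,\ell_{\lceil V_0\log r\rceil}(x,y)$, which tends to $\ell(x,y)$. The events $\{P_sw_s^{J_s}>r\}$ are independent, so

$$r\,\mathbb P\Big(\max_i\,(x_iX_i^\circ\vee y_iY_i^\circ)>r\Big)\longrightarrow\ell(x,y).$$

In particular, both marginal tails are equivalent to $1/r$. As $\ell$ is continuous, the same limit holds with $(A_i,B_i)$ in place of $(X_i^\circ,Y_i^\circ)$. By inclusion–exclusion all finite-dimensional tail copulas exist, and for every scalar $x>0$,

$$r\,\mathbb P(xA_h>r,\ B_0>r)\longrightarrow\lim_j\sum_t\min(xu^j_{t+h},v_t^j).$$

By (7) and dominated convergence, $e_h(r)\to\lim_jc_h^{u^j,v^j}=c_h$. We conclude by (5). $\square$

### 5.3 Proof of Theorems 2.2 and 3.1

Since $\kappa_{\gamma,0}=\kappa_\gamma$, it suffices to prove Theorem 3.1.

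**Upper bound.** Let $\phi$ and $\psi\ge0$ be bounded functions on $\mathbb T$. We have

$$\Big|\int\phi\,\tilde\psi\Big|=\Big|\int\tilde\phi\,\psi\Big|\le\min\Big(\|\tilde\phi\|_{1/\gamma}\|\psi\|_{1/(1-\gamma)},\ \|\phi\|_{1/\gamma}\|\tilde\psi\|_{1/(1-\gamma)}\Big).$$

If $\gamma\le1/2$, apply Lemma 5.3 to $\phi$. If $\gamma>1/2$, apply it to $\psi$, with $a_2=0$. In both cases

$$\pi\Big|\int\phi\,\tilde\psi\Big|\le\Psi\big(\|\phi^+\|_{1/\gamma},\ \|\phi^-\|_{1/\gamma},\ \|\psi\|_{1/(1-\gamma)}\big),$$

where $\Psi$ is continuous, nondecreasing in each argument, and $\Psi(1,b,1)=\kappa_{\gamma,b}$. By Lemma 5.2, $|D_M(f,g)|$ obeys the same bound, with $\phi=f^\#$ and $\psi=g^\#$, whenever $g\ge0$.

Use (8) with $\xi_t=\bar u_t^\gamma-b(\bar u_t')^\gamma$ and $\eta_t=\bar v_t^{1-\gamma}$. The three norms are bounded. By the law of large numbers, they converge as $m\to\infty$ to limits not exceeding $1$, $b$ and $1$. Hence $|\Delta_N((\mathbb E\xi_h\eta_0)_h)|\le\kappa_{\gamma,b}$, and (6) gives the result.

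**A family of $m$-dependent series.** Let $u,u',v$ be finitely supported probability vectors, with $u$ and $u'$ disjointly supported. With $P_s$ as above, put

$$X_t^\circ=\max_sP_su_{t-s}-\max_sP_su'_{t-s},\qquad Y^\circ_t=\max_sP_sv_{t-s},$$

and transform to the margins $F_X,F_Y$. The two maxima in $X_t^\circ$ are independent, with tails equivalent to $1/r$. So $\{X_t^\circ>r\}$ and $\{X_t^\circ<-r\}$ differ from the events that the first, respectively the second, maximum exceeds $r$ by sets of probability $o(1/r)$. It follows that

$$r\,\mathbb P(xA_h>r,\ B_0>r)\to\sum_t\min(xu_{t+h},v_t),$$

and likewise for $A'_h$ and $u'$. By (5) and (7), the profile is $c=c^{u,v}-b\,c^{u',v}$. It has finite support, so $\Delta_N(c)\to\sum_{h\ne0}c_h/h$ as $N\to\infty$.

**Sharpness for $\gamma\le1/2$.** Fix $\lambda\in[0,1]$ and take

$$u_s=u'_{-s}=\frac1{sH_{2n}}\quad(1\le s\le2n),\qquad v_t=\frac{\lambda}{tH_n},\quad v_{-t}=\frac{1-\lambda}{tH_n}\quad(1\le t\le n).$$

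With $I_n(t)=|t|^\gamma\sum_{1\le s\le2n,\,s\ne t}s^{-\gamma}/(s-t)$, we obtain

$$\sum_{h\ne0}\frac{c_h}h=\frac1{H_{2n}^\gamma H_n^{1-\gamma}}\sum_{t=1}^n\frac{\lambda^{1-\gamma}[I_n(t)+bI_n(-t)]+(1-\lambda)^{1-\gamma}[I_n(-t)+bI_n(t)]}t. \tag{10}$$

For $1\le t\le n$,

$$I_n(-t)=\frac1t\sum_{s=1}^{2n}\frac{(s/t)^{-\gamma}}{1+s/t},\qquad I_n(t)=\frac1t\sum_{h=t}^{2n-t}\frac{(1+h/t)^{-\gamma}}{h/t}-\frac1t\sum_{h=1}^{t-1}\frac{(1-h/t)^{-\gamma}-(1+h/t)^{-\gamma}}{h/t}.$$

These are Riemann sums of monotone integrable functions, and they are uniformly bounded. When $t\to\infty$ and $t/n\to0$, they converge respectively to

$$\int_0^\infty\frac{x^{-\gamma}}{x+1}\,dx=\frac\pi{\sin\pi\gamma}\qquad\text{and}\qquad\mathrm{p.v.}\int_0^\infty\frac{x^{-\gamma}}{x-1}\,dx=\pi\cot\pi\gamma.$$

The indices outside $[\log n,\,n/\log n]$ contribute $o(1)$ to (10). Hence (10) converges to

$$\frac\pi{\sin\pi\gamma}\big[\lambda^{1-\gamma}(b+\cos\pi\gamma)+(1-\lambda)^{1-\gamma}(1+b\cos\pi\gamma)\big].$$

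By the equality case of Hölder's inequality, the maximum over $\lambda$ is $\kappa_{\gamma,b}$.

**Sharpness for $\gamma>1/2$.** Apply the previous step to $1-\gamma$ with $b=0$, then exchange and reflect the two vectors. This gives $u,v,N$ with $\Delta_N(c^{u,v})$ arbitrarily close to $\kappa_\gamma$. Now use the three vectors $u$, $u_{L-\cdot}$ and $\lambda v+(1-\lambda)v_{L-\cdot}$. For large $L$, the profile at lags $|h|\le N$ is

$$c_h=\lambda^{1-\gamma}c^{u,v}_h-b(1-\lambda)^{1-\gamma}c^{u,v}_{-h}.$$

Thus $\Delta_N(c)=[\lambda^{1-\gamma}+b(1-\lambda)^{1-\gamma}]\,\Delta_N(c^{u,v})$. The maximum of the bracket is $(1+b^{1/\gamma})^\gamma$. $\square$

### 5.4 Proof of Theorem 2.3

**The inequality in (i).** Let $\mathcal K_L$ be the convex hull of $0$ and the sequences $c^{u,v}$ with $u,v$ supported in $\{1,\dots,L\}$. This set is finite-dimensional and compact. For arbitrary $u,v$, summing over all intervals $I$ of $L$ consecutive integers gives

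$$\Big(1-\frac{|h|}L\Big)^+c_h^{u,v}=\frac1L\sum_I\ \sum_{t:\ t,\,t+h\in I}u_{t+h}^\gamma v_t^{1-\gamma}.$$

This sequence lies in $\mathcal K_L$, because $L^{-1}\sum_Iu(I)^\gamma v(I)^{1-\gamma}\le1$ by Hölder's inequality. By Theorem 2.1 and compactness, $((1-|h|/L)^+c_h)_h\in\mathcal K_L$ for every profile $c$.

Suppose that $c$ has no precursor. Then every $c^{u,v}$ with positive weight in this convex combination vanishes for $h\le0$, so the support of $u$ lies strictly to the right of that of $v$. Hilbert's inequality (Hardy et al., 1952, Chapter IX) states that

$$\sum_{i,j\ge0}\frac{f_ig_j}{i+j+1}\le\frac\pi{\sin\pi\gamma}\,\|f\|_{1/\gamma}\|g\|_{1/(1-\gamma)}.$$

It yields $\sum_{h\ge1}c_h^{u,v}/h\le\pi/\sin\pi\gamma$ for each of these pairs. The same bound then holds for $\sum_{h\ge1}(1-h/L)^+c_h/h$, and we let $L\to\infty$.

**Part (ii) and sharpness in (i).** The upper bound in (ii) follows from (i). For the lower bound we use a factorization that goes back, for $\gamma=1/2$, to Landau (1913). Let $f_i$ and $g_i$ be the Taylor coefficients of $(1-z)^{\gamma-1}$ and $(1-z)^{-\gamma}$. They are positive, and

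$$f_i\sim\frac{i^{-\gamma}}{\Gamma(1-\gamma)},\qquad g_i\sim\frac{i^{\gamma-1}}{\Gamma(\gamma)},\qquad\sum_{i+j=h-1}f_ig_j=1\quad(h\ge1).$$

Take $u_{i+1}\propto f_i^{1/\gamma}$ and $v_{-i}\propto g_i^{1/(1-\gamma)}$ for $0\le i<n$. Then $c^{u,v}$ has no precursor, and for $1\le h\le n$,

$$c_h^{u,v}=\Big(\sum_{i<n}f_i^{1/\gamma}\Big)^{-\gamma}\Big(\sum_{i<n}g_i^{1/(1-\gamma)}\Big)^{\gamma-1}\sim\frac{\Gamma(\gamma)\Gamma(1-\gamma)}{\log n}=\frac{\pi}{\sin(\pi\gamma)\log n}.$$

This proves both claims.

**Part (iii).** We first show that $\mathbb 1_{[1,n]}/\log_2(n+1)\in\mathcal C_\gamma$. Choose $l=2^k$ such that $x=(n+1)/l\in[2,4)$.

Uniform vectors on two intervals of length $2^i$ show that the tent $\tau_i(h)=(1-|h-2^i|/2^i)^+$ and its translates lie in $\mathcal C_\gamma$. Next, let $\tau(h)=(\min\{1,\,h/l,\,(n+1-h)/l\})^+$. Uniform vectors on intervals of lengths $l$ and $n+1-l$, taken in the appropriate order, give $(x-1)^{-\gamma_*}\tau\in\mathcal C_\gamma$. Now

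$$\mathbb 1_{[1,n]}(h)=\tau(h)+\frac12\sum_{i=0}^{k-1}\big[\tau_i(h)+\tau_i(n+1-h)\big].$$

This is a nonnegative combination of elements of $\mathcal C_\gamma$, with total weight at most

$$k+\sqrt{x-1}\le k+x/2\le k+\log_2x=\log_2(n+1).$$

The claim follows because $\mathcal C_\gamma$ is convex and contains $0$.

Finally, the sequence in (iii) tends to zero, so $c=\sum_{n\ge1}(c_n-c_{n+1})\mathbb 1_{[1,n]}$. Moreover,

$$\sum_{n\ge1}(c_n-c_{n+1})\log_2(n+1)=\sum_{h\ge1}c_h\log_2(1+1/h)\le\frac1{\log2}\sum_{h\ge1}\frac{c_h}h\le1.$$

Hence $c\in\mathcal C_\gamma$, and Theorem 2.1 applies. $\square$

### 5.5 Proof of Theorem 3.2

We need the following fact, due to Stein and Weiss (1959). If $\psi$ is the indicator of a finite union of arcs of total length $p$, then $\pi\tilde\psi$ has the law of $Q_p(S)$, with $S$ uniform on $(0,1)$.

Here is the argument for $0<p<1$. The analytic extension of $\exp(i\pi(\psi+i\tilde\psi))$ maps the disc into the upper half-plane and sends $0$ to $e^{i\pi p}$. Its boundary values are real, with modulus $e^{-\pi\tilde\psi}$. So the measure $s$ of $\{\pi\tilde\psi>\lambda\}$ is the harmonic measure of $(-e^{-\lambda},e^{-\lambda})$ seen from $e^{i\pi p}$. This gives $\cot\pi s=\sinh\lambda/\sin\pi p$.

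**Upper bound.** Use (8) with $\xi_t=X_t$ and $\eta_t=\mathbb 1_{\{Y_t>U_Y(1/p)\}}$, so that $\mathbb E\xi_h\eta_0=p\,\theta_{h,p}$. Let $f^*$ be the nonincreasing function on $(0,1)$ with the same law as $f^\#$, and let $\hat p$ be the mean of $g$. Lemma 5.2 and the Hardy–Littlewood rearrangement inequality give

$$D_M(f,g)\le\int_0^1f^*(s)\,Q_{\hat p}(s)\,ds.$$

As $m\to\infty$, the empirical distribution of $f$ and its $\nu$-th absolute moment converge almost surely. Hence $f^*\to U_X(1/\cdot)$ in $L^\nu$. Also $\hat p\to p$ and $|Q_{\hat p}|\le|Q_{1/2}|$, so $Q_{\hat p}\to Q_p$ in $L^{\nu'}$, where $\nu'=\nu/(\nu-1)$. The integrals are uniformly integrable, because $\mathbb E\|f^*\|_\nu^\nu=\mathbb E|X_0|^\nu$. Therefore $p\,\Delta_N(\theta_{\cdot,p})\le p\,\mathcal B_p$. Reversing time gives the same bound for $-\Delta_N$.

**Sharpness.** Let $\psi=\mathbb 1_{[0,p)}$, $S=Q_p^{-1}(\pi\tilde\psi)$ and $\phi=U_X(1/S)$. Then $\phi$ has law $F_X$, and $\pi\int\phi\,\tilde\psi=p\,\mathcal B_p$.

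Let $(W_t)$ be the stationary Markov chain on $\mathbb T$ that adds $\delta$ with probability $1-\epsilon$ and otherwise jumps to a fresh uniform point. It is geometrically $\beta$-mixing for $\epsilon>0$. Identify $\mathbb T$ with $[0,1)$ and put $X_t=\phi(W_t)$, $Y_t=U_Y(1/W_t)$. The margins are $F_X,F_Y$, and

$$p\,(\theta_{h,p}-\theta_{-h,p})=(1-\epsilon)^h\int\phi(x)\,[\psi(x-h\delta)-\psi(x+h\delta)]\,dx,\qquad h\ge1.$$

As $\epsilon\to0$, we thus have $p\,\Delta_N(\theta_{\cdot,p})\to\int\phi\,\psi_{N,\delta}$, where $\psi_{N,\delta}$ has Fourier coefficients

$$-2i\,\hat\psi(j)\sum_{h=1}^N\Big(1-\frac hN\Big)\frac{\sin(2\pi jh\delta)}h.$$

The sum is a Fejér mean of the $2\pi$-periodic function equal to $(\pi-\omega)/2$ on $(0,2\pi)$. It is bounded by $\pi/2$, and it tends to $(\pi/2)\operatorname{sgn}j$ when first $N\to\infty$ and then $\delta\searrow0$. So $\psi_{N,\delta}\to\pi\tilde\psi$ in $L^2$ along a suitable sequence of pairs $(N,\delta)$.

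The upper bound, applied with $\epsilon=0$ and an arbitrary function in $L^\nu$ in place of $\phi$, shows that $\|\psi_{N,\delta}\|_{\nu'}\le\|Q_p\|_{\nu'}$. Approximating $\phi$ in $L^\nu$ by bounded functions, we conclude that $\int\phi\,\psi_{N,\delta}\to p\,\mathcal B_p$. $\square$

### 5.6 Proof of Corollary 3.1

Put $V(1/s)=U_X(1/s)-U_X(1/(1-s))$ for $s\le1/2$. Then $V$ is nonnegative and nondecreasing, and $V/U_X\to1+b$. Since $Q_p(1-s)=-Q_p(s)$,

$$\frac{\mathcal B_p}{U_X(1/p)}=\int_0^{1/(2p)}\frac{V(1/(px))}{U_X(1/p)}\,Q_p(px)\,dx.$$

On this range $0\le Q_p(px)\le\operatorname{arsinh}(1/x)$, and $Q_p(px)\to\operatorname{arsinh}(1/x)$. Fix $0<\epsilon<\gamma_*$. By Potter's bounds and monotonicity, the ratio is at most $Cx^{-\gamma}\max(x^\epsilon,x^{-\epsilon})$ for small $p$. Dominated convergence and integration by parts give the limit

$$(1+b)\int_0^\infty x^{-\gamma}\operatorname{arsinh}(1/x)\,dx=\frac{1+b}{1-\gamma}\int_0^\infty\frac{x^{-\gamma}}{\sqrt{1+x^2}}\,dx=\frac{\bar\kappa_{\gamma,b}}{1-\gamma}.\qquad\square$$
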